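\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}

\title[Backtracking Gradient Descent on Banach spaces]{Backtracking Gradient Descent on Banach spaces: a short proof and three counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In 2020, Truong stated a five-part theorem on Local Backtracking Gradient Descent in reflexive Banach spaces, for functions satisfying his Condition C. The theorem cannot be proved at full strength, because parts 3, 4 and 5 are false. For example, there is a coercive quartic polynomial on a separable Hilbert space, satisfying all the hypotheses, for which the method converges weakly to a saddle point for all hyper-parameters and an open dense set of initial points.

We give a short proof of a corrected theorem. Parts 1 and 2 hold as stated. Parts 3 and 4 hold as stated if Condition C is strengthened to Browder's class $(S)_+$. Part 5 then holds except at saddle points where the learning rate may jump, and this exception is needed even in $\mathbb{R}^3$. The proof uses no invariant manifold theorem. Its place is taken by one identity for a quadratic form.
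\end{abstract}
\maketitle

Two basic questions about a Gradient Descent method (GD) are where its iterates accumulate and whether they stay away from saddle points. Following \cite{T}, we call a critical point a \emph{generalised saddle point} if the Hessian there has a negative eigenvalue, and a \emph{saddle point} if it also has a positive one. On Euclidean spaces, avoidance of such points was proved for a small constant learning rate in \cite{LSJR,PP}. Backtracking rules are studied in \cite{TN,T0,MB1}, and prescribed variable learning rates in \cite{MB2}. Our subject is the extension to Banach spaces in \cite[Theorem 0.1]{T}.

Throughout, $X$ is a real reflexive Banach space and $f:X\to\mathbb{R}$ is a $C^2$ function whose Hessian is bounded on bounded sets. Thus $f$ is bounded, and $\nabla f$ is Lipschitz, on every bounded set. A \emph{weak cluster point} of a sequence is the limit of a weakly convergent subsequence.

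{\bf Local Backtracking GD.} Let $r>0$ and $L\ge0$ be functions on $X$ such that $\nabla f$ is $L(x)$-Lipschitz on $B(x,r(x))$. We assume that $L$ and $1/r$ are locally bounded. This covers continuous $r,L$, as in the definition in \cite{T}. It also covers the choice $r(x)=1+\|x\|$, $L(x)=\sup_{B(x,r(x))}\|\nabla^2f\|$ made in the proof there. Given hyper-parameters $0<\alpha,\beta<1$ and $\delta_0>0$, put $\Delta=\{\beta^k\delta_0:k\ge0\}$. Let $\delta(x)$ be the largest $\delta\in\Delta$ with
\[
\delta L(x)<\alpha,\qquad \delta\|\nabla f(x)\|<r(x).
\]
Then $1/\delta(x)$ is locally bounded, and
\begin{equation}\label{small}
\delta(x)\|\nabla^2f(x)\|<1 .
\end{equation}
We call $z$ a \emph{threshold point} if $\delta L(z)=\alpha$ for some $\delta\in\Delta$. The iteration is
\[
x_{n+1}=x_n-\delta(x_n)J\nabla f(x_n),
\]
where, as in \cite[Remark 1]{T}, $J:X^*\to X$ is any map with $\langle y,Jy\rangle=\|y\|^2$ and $\|Jy\|=\|y\|$. For the statements on saddle points, \cite{T} identifies $X^*$ with $X$ by an isomorphism. A linear $J$ forces the parallelogram law, so in those statements $X$ is a Hilbert space and we omit $J$.

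{\bf Condition C and class $(S)_+$.} Condition C of \cite{T} asks that $y_k\rightharpoonup y$ and $\|\nabla f(y_k)\|\to0$ imply $\nabla f(y)=0$. Class $(S)_+$ of \cite{B} asks that $y_k\rightharpoonup y$ and $\limsup\langle\nabla f(y_k),y_k-y\rangle\le0$ imply $\|y_k-y\|\to0$. Both are automatic in finite dimensions. As noted in \cite{T}, a function of class $(S)_+$ satisfies
\begin{equation}\label{PS}
y_k\rightharpoonup y\ \text{ and }\ \|\nabla f(y_k)\|\to0\quad\Longrightarrow\quad\|y_k-y\|\to0,
\end{equation}
since $y_k-y$ is bounded. In particular it satisfies Condition C.

{\bf Small sets.} A set is \emph{meagre} if it is a countable union of nowhere dense sets. It is \emph{shy} if it lies in a Borel set all of whose translates are null for one measure, this measure being positive and finite on some compact set. Countable unions of shy sets are shy \cite{HSY}.

{\bf The original statement.} Under Condition C alone, \cite{T} asserts parts 1 and 2 of the theorem below, and part 3 without its first sentence. It also asserts that, for generic $\alpha,\beta,\delta_0$ and $x_0$, a weak limit of $\{x_n\}$ is not a saddle point, provided that there are countably many saddle points (part 4) or that $X$ is separable (part 5). These last three assertions are false, as the remarks after the proof show. So we necessarily fall short of the original statement in parts 3--5.

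{\bf Earlier arguments.} The proof in \cite{T} uses finite dimensional projections, a compactification by projective space, and the centre-stable manifold theorem. That theorem also underlies \cite{LSJR,PP,T0,MB1}, and \cite{MB2} builds a substitute by graph transforms. We construct no invariant graph and only compare two orbits. Measuring their difference by an indefinite quadratic form is a classical device in dynamics \cite{Le,Z}, and pairs of orbits near a saddle point are used in optimisation in \cite{J}. The use of Lindel\"of's lemma comes from \cite{PP}, and the reduction to countably many smooth maps from \cite{T0,MB1}. The descent estimate goes back to \cite{Ar}, and the argument for part 1 is a standard one. The connectedness argument is Ostrowski's \cite{O}; see also \cite{AA}.

In a Hilbert space, say that a critical point $z$ \emph{has a gap} if, for some $\kappa>0$, the spectrum of $\nabla^2f(z)$ meets $(-\infty,-\kappa)$ and omits $-\kappa$. Every saddle point with invertible Hessian has a gap.

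\begin{theorem}
Let $X$ and $f$ be as above, let $f$ satisfy Condition C, and let $\{x_n\}$ be produced by Local Backtracking GD. Write $\mathcal{B}$ for its set of weak cluster points and $\mathcal{C}$ for the set of critical points of $f$, both with the weak topology.

1) $\mathcal{B}\subset\mathcal{C}$.

2) Either $f(x_n)\to-\infty$ or $\|x_{n+1}-x_n\|\to0$.

3) Suppose that $\{x_n\}$ is bounded or that $f$ is of class $(S)_+$. If $\mathcal{B}$ meets a bounded component $A$ of $\mathcal{C}$, then $\mathcal{B}$ is connected and $\mathcal{B}\subset A$.

In the remaining parts $X$ is a Hilbert space, $L$ is continuous, and $\Sigma$ is any set of critical points that have a gap.

4) Let $\Sigma$ be countable. For $(\alpha,\beta,\delta_0)$ outside a meagre set of measure zero, the points $x_0$ for which $\{x_n\}$ converges strongly to a point of $\Sigma$ form a meagre set.

5) Let $X$ be separable. For every $(\alpha,\beta,\delta_0)$, the points $x_0$ for which $\{x_n\}$ converges strongly to a non-threshold point of $\Sigma$ form a meagre and shy set. If $L(\Sigma)\subset\mathbb{R}$ has measure zero, then $\Sigma$ contains no threshold point for almost every $(\alpha,\beta,\delta_0)$.

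6) If $f$ is of class $(S)_+$, then every generalised saddle point has a gap, and ``strongly'' can be replaced by ``weakly'' in 4) and 5).
\end{theorem}

\begin{proof}
Put $g_n=\|\nabla f(x_n)\|$ and $s_n=\|x_{n+1}-x_n\|=\delta(x_n)g_n$. Since $s_n<r(x_n)$ and $L(x_n)s_n\le g_n$,
\[
f(x_{n+1})\le f(x_n)-g_ns_n+\tfrac12L(x_n)s_n^2\le f(x_n)-\tfrac12g_ns_n .
\]
Hence either $f(x_n)\to-\infty$ or $\sum g_ns_n<\infty$.

\smallskip
1) and 2). Part 2 follows from $s_n^2\le\delta_0g_ns_n$. Part 1 follows from Condition C and this claim:
\begin{equation}\label{claim}
\text{if a subsequence $\{x_{n_j}\}$ is bounded, then $s_n\to0$ and $g_{n_j}\to0$.}
\end{equation}
To prove it, note that $f(x_{n_j})$ is bounded, so $\sum g_ns_n<\infty$ and $s_n\to0$. Suppose that $g_{n_j}\ge2\varepsilon>0$ for infinitely many $j$. There is one $\rho>0$ such that $\|\nabla f\|\ge\varepsilon$ on $B(x_{n_j},\rho)$ for all these $j$. Choose such an index $m=n_j$ with $\sum_{n\ge m}g_ns_n<\varepsilon\rho$. If $x_m,\dots,x_N$ lie in $B(x_m,\rho)$, then $s_m+\dots+s_N<\rho$, so $x_{N+1}$ lies there too. Thus the tail stays in this ball, has finite length, and converges strongly. Then $\inf\delta(x_n)>0$, and $s_n\ge\varepsilon\delta(x_n)$ contradicts $s_n\to0$.

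\smallskip
3) By \eqref{claim}, $s_n\to0$. So for any Lipschitz function $\psi$,
\begin{equation}\label{ivt}
\begin{gathered}
\text{every number between $\liminf\psi(x_n)$ and $\limsup\psi(x_n)$}\\
\text{is a subsequential limit of $\psi(x_n)$.}
\end{gathered}
\end{equation}

Suppose first that $\{x_n\}$ is bounded. Its closed linear span is separable, so there are functionals $h_1,h_2,\dots$ of norm one separating the points of this span. A closed ball of the span is weakly compact, and its weak topology is given by the metric $d(x,y)=\sum2^{-k}|h_k(x-y)|\le\|x-y\|$. If $\mathcal{B}$ were disconnected, it would split into non-empty compact sets $\mathcal{B}_1,\mathcal{B}_2$ at $d$-distance $2\varepsilon>0$. Then \eqref{ivt} for $\psi=d(\cdot,\mathcal{B}_1)$ and compactness give a point of $\mathcal{B}$ with $\psi=\varepsilon$, which lies in neither set. So $\mathcal{B}$ is connected, and $\mathcal{B}\subset A$ by 1).

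Now let $f$ be of class $(S)_+$. We show that $\{x_n\}$ is bounded. Take an open ball $B(0,R)\supset A$. By \eqref{PS}, the set $K=\{x\in\mathcal{C}:\|x\|\le R\}$ is norm compact, so the two topologies agree on it. In a compact Hausdorff space, each component is the intersection of the closed-and-open sets containing it \cite[Theorem 6.1.23]{E}. Hence some closed-and-open subset $K_1\supset A$ of $K$ misses the sphere $\|x\|=R$. Then $K_1$ is compact and $\mathcal{C}\setminus K_1$ is norm closed. So, with $\psi=\operatorname{dist}(\cdot,K_1)$, there is $\varepsilon>0$ such that no critical point has $\psi=\varepsilon$.

Since $\mathcal{B}$ meets $A$, \eqref{claim} and \eqref{PS} give $\liminf\psi(x_n)=0$. If $\{x_n\}$ were unbounded, \eqref{ivt} would give a subsequence along which $\psi\to\varepsilon$. This subsequence is bounded. By \eqref{claim} and \eqref{PS} it accumulates in norm at a critical point with $\psi=\varepsilon$, a contradiction.

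\smallskip
4) and 5). Let $z\in\Sigma$ be a non-threshold point. Since $L$ is continuous and $\nabla f(z)=0$, the function $\delta(x)$ equals a constant $\delta$ near $z$. With $\kappa$ from the gap, put
\[
G=\mathrm{id}-\delta\nabla f,\quad T=DG(z),\quad \mu=1+\delta\kappa,\quad S=T^2-\mu^2I,
\]
and let $Q_z(w)=\langle Sw,w\rangle$. The operator $T$ is self-adjoint, and positive by \eqref{small}. Its spectrum omits $\mu$ and contains a larger number. So $S$ is invertible, $Q_z$ takes a positive value, and for some $c>0$
\[
Q_z(Tw)-\mu^2Q_z(w)=\|Sw\|^2\ge c\|w\|^2 .
\]
Therefore $Q_z(T'w)\ge\mu^2Q_z(w)$ for all $w$ and all operators $T'$ close enough to $T$. Now $G(x)-G(y)=T'(x-y)$, where $T'$ is the average of $DG$ over $[x,y]$. So on a small closed ball $U_z$ centred at $z$ we have $\delta(x)=\delta$ and
\[
Q_z(G(x)-G(y))\ge\mu^2Q_z(x-y).
\]
Let $W_z$ be the closed set $\bigcap_{n\ge0}G^{-n}(U_z)$. Since $\mu>1$ and $U_z$ is bounded, iterating the last inequality gives
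\begin{equation}\label{cone}
Q_z(x-y)\le0\qquad\text{for all }x,y\in W_z .
\end{equation}

Let $\Phi$ be one of the countably many finite compositions of the maps $\mathrm{id}-\delta'\nabla f$, $\delta'\in\Delta$. For $v\ne0$ consider the Borel set
\[
E(z,\Phi,v)=\{x:\ \Phi(x)\in W_z,\ Q_z(D\Phi(x)v)>0\}.
\]
If $x$ is in this set and $t\neq0$ is small, then
\[
Q_z(\Phi(x+tv)-\Phi(x))=t^2Q_z(D\Phi(x)v)+o(t^2)>0,
\]
so $x+tv\notin\Phi^{-1}(W_z)$ by \eqref{cone}. This has two consequences.

(a) $E(z,\Phi,v)$ lies in the boundary of the closed set $\Phi^{-1}(W_z)$. This boundary is nowhere dense and does not depend on $v$.

(b) $E(z,\Phi,v)$ meets each line parallel to $v$ in a discrete, hence countable, set. Lebesgue measure on $\mathbb{R}v$ shows that it is shy.

Suppose that $\{x_n\}$ converges strongly to an interior point of $U_z$. Then $x_m\in W_z$ for some $m$, and $x_m=\Phi(x_0)$, where $\Phi$ uses the learning rates actually taken. By \eqref{small}, $D\Phi(x_0)$ is a product of invertible operators. Hence $x_0\in E(z,\Phi,v)$ for a non-empty open set of $v$.

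For 4), discard the countably many hypersurfaces $\alpha=\beta^k\delta_0L(z)$, with $k\ge0$ and $z\in\Sigma$, and apply (a). For 5), Lindel\"of's lemma covers the non-threshold points of $\Sigma$ by the interiors of countably many $U_z$. Take $v$ in a countable dense set and apply (a) and (b). Finally, for fixed $\beta,\delta_0$, the values of $\alpha$ giving a threshold point in $\Sigma$ form the set $\bigcup_k\beta^k\delta_0L(\Sigma)$. The last sentence of 5) follows by Fubini's theorem, after enlarging $L(\Sigma)$ to a Borel null set.

\smallskip
6) By \eqref{claim} and \eqref{PS}, weak convergence of $\{x_n\}$ implies strong convergence. Let $z$ be a critical point whose Hessian has an eigenvalue $-3c<0$. Suppose that the spectral subspace for $(-\infty,-2c]$ contains an infinite orthonormal sequence $\{w_k\}$. For a small fixed $t>0$, the points $y_k=z+tw_k$ satisfy $\langle\nabla f(y_k),y_k-z\rangle\le-ct^2$. They tend to $z$ weakly but not strongly, contradicting $(S)_+$. So the spectrum has only finitely many points in $(-3c,-2c)$, and any other point of this interval serves as $-\kappa$.
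\end{proof}

{\bf Remarks:}

\smallskip
1) {\bf Parts 4 and 5 of the original statement are false.} Let $X=\mathbb{R}^2\oplus L^2(2,3)$, with points $x=(a,b,u)$. Put
\[
H(a,b,u)=(a,-b,-tu(t)),\qquad f(x)=\tfrac12\langle Hx,x\rangle+\tfrac14\|x\|^4 .
\]
\emph{This function satisfies all the hypotheses in \cite{T}. It has three critical points, and $0$ is a saddle point with invertible Hessian. For all $r,L,\alpha,\beta,\delta_0$ and every $x_0=(a_0,b_0,u_0)$ with $u_0\ne0$, the sequence $\{x_n\}$ converges weakly to $0$.}

Indeed,
\[
\nabla f(x)=Hx+\|x\|^2x,\qquad\nabla^2f(x)=H+\|x\|^2I+2x\otimes x .
\]
So the Hessian is bounded on bounded sets and equals $H$ at $0$. The operator $H$ is invertible, and its only eigenvalues are $1$ and $-1$. With $e=(0,1,0)$, the points $0,e,-e$ are critical.

Suppose that $y_k\rightharpoonup y\ne0$ and $\|\nabla f(y_k)\|\to0$. Pass to a subsequence with $\|y_k\|^2\to c\ge0$. Then $\|(H+cI)y_k\|\to0$, so $(H+cI)y=0$, which forces $c=1$. As $H+I$ is invertible on $e^\perp$, the component of $y_k$ in $e^\perp$ tends to $0$ in norm. Thus this subsequence converges strongly, and $y=\pm e$. This proves Condition C and shows that $\mathcal{C}=\{0,e,-e\}$.

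Since $f$ is coercive and $f(x_n)$ is non-increasing, $\{x_n\}$ is bounded. So $g_n\to0$ by \eqref{claim}. Put $m_n=1+\delta(x_n)(1-\|x_n\|^2)$. The iteration gives
\[
b_{n+1}=m_nb_n,\qquad u_{n+1}(t)=\bigl(m_n+\delta(x_n)(t-1)\bigr)u_n(t).
\]
Testing on $(1,0,0)$ shows that $\|\nabla^2f(x_n)\|\ge1+\|x_n\|^2$, so $m_n>0$ by \eqref{small}. Hence $u_n\ne0$, and $|b_n|/\|u_n\|$ is non-increasing. So no subsequence converges strongly to $\pm e$. By the previous paragraph the only weak cluster point is $0$, as claimed.

The proof in \cite{T} treats a finite dimensional projection of $\{x_n\}$ as an orbit of a map on the range of the projection. But the projected gradient also depends on the discarded coordinates, here through $\|x_n\|^2$.

\smallskip
2) {\bf Part 3 of the original statement is false.} \emph{There are a function on a separable Hilbert space, satisfying all the hypotheses in \cite{T}, and an initial point, such that $\mathcal{B}=\mathcal{C}$ consists of exactly two points for all $r,L,\alpha,\beta,\delta_0$.}

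The orbit will follow a valley which passes from one point to the other only far from the origin. Take a smooth $\chi$ supported in $[0,1]$ with $\|\chi\|_{L^2}=1$, and put $\chi_t=\chi(\cdot-t)$. In $Y=\mathbb{R}\oplus L^2(\mathbb{R})\oplus L^2(\mathbb{R})$ let
\[
\gamma(t)=\bigl(\cos\theta,\ \chi_t,\ (\theta\sin^2\theta)\chi_\theta\bigr),\qquad\theta=\theta(t)=(1+t^2)^{1/4},
\]
and let $p_\pm=(\pm1,0,0)$. Each derivative of $\theta$ is $O(1/\theta)$, so $\gamma',\gamma'',\gamma'''$ are bounded. The middle component gives $\|\gamma(t)-p_\pm\|\ge1$ and $\|\gamma(t)-\gamma(t')\|\ge c\min(1,|t-t'|)$ for some $c>0$. If $|t_k|\to\infty$ and $\gamma(t_k)$ is bounded, then $\sin\theta(t_k)\to0$, so the weak cluster points of $\gamma(t_k)$ lie in $\{p_+,p_-\}$.

Let $d(x)$ be the distance from $x$ to the curve, and fix a small $\rho\in(0,1/4)$. If $d(x)<3\rho$, the $t$ with $\|x-\gamma(t)\|<3\rho$ lie in an interval of length at most $6\rho/c$. On it, the second derivative $D=\|\gamma'\|^2-\langle x-\gamma,\gamma''\rangle$ of $\frac12\|x-\gamma(t)\|^2$ is at least $c^2/2$. So there is a unique nearest point $\gamma(\tau(x))$. By the implicit function theorem $\tau$ is smooth on $\{d<3\rho\}$, and
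\[
\nabla\tau=\gamma'(\tau)/D,\qquad\nabla(d^2/2)=x-\gamma(\tau)\perp\nabla\tau .
\]
On this tube $\tau$ and $d^2$ have bounded first and second derivatives, and $\|\nabla\tau\|$ is bounded away from $0$.

Choose $\varepsilon>0$ with $\varepsilon\|\nabla\tau\|\le\rho$. Choose a smooth non-decreasing $\omega$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[\rho^2,\infty)$. Define
\begin{align*}
V&=\bigl(1-\omega(d^2-4\rho^2)\bigr)\bigl(d^2/2+\varepsilon\arctan\tau\bigr),\\
\varphi&=\omega(d^2-\rho^2)\,\omega(\|x-p_+\|^2)\,\omega(\|x-p_-\|^2),
\end{align*}
with $V=0$ off the tube. On $X=Y\oplus\mathbb{R}$ put
\[
f(x,y)=V(x)+y\varphi(x)+y^3/3 .
\]
This function is smooth, its Hessian is bounded on bounded sets, and $(p_\pm,0)$ are critical points.

Take a bounded sequence along which $\|\nabla f\|\to0$. As $\partial_yf=\varphi+y^2$, we have $y\to0$ and $\varphi\to0$ along it, and then $\|\nabla V\|\to0$. After passing to a subsequence, either $x$ tends strongly to one of $p_\pm$, or $d<2\rho$ throughout. In the second case
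\[
\nabla V=(x-\gamma(\tau))+\varepsilon\nabla\tau/(1+\tau^2)
\]
is an orthogonal sum, so $d\to0$ and $|\tau|\to\infty$. In both cases a weak limit can only be $(p_\pm,0)$. So Condition C holds, and $\mathcal{C}=\{(p_+,0),(p_-,0)\}$.

Start at $(\gamma(0),0)$. At a point $(x,0)$ with $d(x)\le\rho$ we have $\nabla f=(\nabla V,0)$. There $V$ has second derivative $1$ in unit directions normal to $\gamma'(\tau)$, so the learning rate $\delta$ is less than $1$ by \eqref{small}. The next point is therefore within $(1-\delta)\rho+\delta\rho=\rho$ of $(\gamma(\tau(x)),0)$. Thus the orbit has the form $(x_n,0)$ with $d(x_n)\le\rho$, and $f$ is bounded along it. By part 2, $\tau_n=\tau(x_n)$ satisfies $\tau_{n+1}-\tau_n\to0$.

By \eqref{claim} and the formula for $\nabla V$, along every bounded subsequence of $\{x_n\}$ we have $d\to0$ and $|\tau|\to\infty$. In particular $\{\tau_n\}$ has no bounded subsequence, so $|\tau_n|\to\infty$. Let $t_k>0$ solve $\theta(t_k)=k\pi$, and choose $n_k\to\infty$ with $|\tau_{n_k}|-t_k\to0$. Since $\gamma(\pm t_k)=((-1)^k,\chi_{\pm t_k},0)$, the sequence $\{x_{n_k}\}$ is bounded, and so $d(x_{n_k})\to0$. It converges weakly to $p_+$ along even $k$ and to $p_-$ along odd $k$. Hence $\mathcal{B}=\mathcal{C}$.

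The proof in \cite{T} identifies the cluster set of a finite dimensional projection of $\{x_n\}$ with the projection of $\mathcal{B}$. This can fail for unbounded sequences.

\smallskip
3) {\bf Threshold points must be excluded in part 5.} \emph{There are a cubic polynomial on $\mathbb{R}^3$ and continuous $r,L$ such that, for a non-empty open set of hyper-parameters, a non-empty open set of initial points converges to a saddle point.} These $r,L$ satisfy the definition in \cite{T}, but are not the particular pair chosen in the proof there. The idea comes from sliding-mode control: switching between two learning rates acts as a stabilising feedback.

Put $h=1/30$. Define $\sigma\approx0.016$ and $\nu\approx1.98$ by $(1-\sigma)^{-2}=1+h$ and $(1+\nu\sigma)(1+h)=1+2h$. Let
\[
f(t,u,w)=(\tfrac12+t+u)w^2-\tfrac12\nu u^2 .
\]
For small $t_*$, the point $z=(t_*,0,0)$ is a saddle point. A step with learning rate $\delta$ multiplies $w$ by $q=1-\delta(1+2t+2u)$, and sends $\xi=(t-t_*,u)/w^2$ to
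\[
q^{-2}\bigl(\xi_1-\delta,\ (1+\nu\delta)\xi_2-\delta\bigr).
\]
Let $F_\delta$ be the affine map obtained by replacing $q$ with $1-\delta$. Its fixed point is $p_\delta=(\frac1{2-\delta},\frac1{2+\nu-\delta})$, and the linear part of $F_\sigma$ is $\Lambda=\operatorname{diag}(1+h,1+2h)$. Hence, uniformly for bounded $\eta$,
\[
F_{\sigma\pm\varepsilon}(p_\sigma+\varepsilon\eta)=p_\sigma+\varepsilon\bigl(\Lambda\eta\pm b+O(\varepsilon)\bigr),\qquad b=(I-\Lambda)\,\partial_\delta p_\delta|_{\delta=\sigma}.
\]
Both entries of $b$ are non-zero, so $b$ is a cyclic vector of $\Lambda$. The matrix $M=I+h\left(\begin{smallmatrix}4&-6\\1&-1\end{smallmatrix}\right)$ has the same eigenvalues as $\Lambda$, and has the cyclic vector $(1,0)$. So there is an invertible $P$ with $P\Lambda=MP$ and $Pb=(1,0)$. In the coordinates $(y,\zeta)=P(\xi-p_\sigma)/\varepsilon$, the maps $F_{\sigma\pm\varepsilon}$ become
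\[
(y,\zeta)\mapsto M(y,\zeta)\pm(1,0)+O(\varepsilon).
\]

Use the larger learning rate when $y<0$ and the smaller one when $y\ge0$. Then the box $|y|\le2$, $|\zeta|\le3$ is sent into
\[
|y|\le1+26h+O(\varepsilon),\qquad|\zeta|\le3-h+O(\varepsilon).
\]
Fix $\varepsilon>0$ so small that this is a compact subset of the interior of the box. The box remains invariant if the two rates are changed slightly, and if the true $q$ is used with $t,u$ small. In the box, $t-t_*$ and $u$ are $O(w^2)$, and each step multiplies $w$ by a factor close to $1-\sigma$. By induction, for small $t_*$, every point with $w\ne0$ small and $(y,\zeta)$ in the box converges to $z$ under this rule.

It remains to realise the rule by Local Backtracking GD. Let $\ell$ be the first row of $P$ and let $r$ be a small constant. Put
\[
L(x)=\max\Bigl\{10+\ell\bigl((t,u)-w^2p_\sigma\bigr),\ \sup_{B(x,r)}\|\nabla^2f\|\Bigr\}.
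\]
As $\|\nabla^2f(0)\|<2$, the first term is the larger near $0$, and there $L(x)-L(z)=\varepsilon w^2y$. Take $\delta_0$ near $\sigma+\varepsilon$, $\beta\delta_0$ near $\sigma-\varepsilon$, and $\alpha=\delta_0L(z)<1$. Near $0$ the method then chooses $\delta_0$ if $y<0$ and $\beta\delta_0$ otherwise. Finally $\ell(1,0)\ne0$, because $P(1,0)$ is an eigenvector of $M$ and $(0,1)$ is not. So $L(z)=10+\ell(1,0)t_*$ runs through an interval as $t_*$ varies, and these triples $(\alpha,\beta,\delta_0)$ fill an open set.

\smallskip
4) {\bf What is not claimed.} When $X$ is not separable, we prove that the exceptional set in part 4 is meagre, but not that it is shy. Outside class $(S)_+$, we prove nothing about strong convergence to saddle points without a gap.

\begin{thebibliography}{99}
\bibitem{Ar} L. Armijo, \emph{Minimization of functions having Lipschitz continuous first partial derivatives}, Pacific J. Math. 16 (1966), 1--3.
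\bibitem{AA} M. D. A\v{s}i\'c and D. D. Adamovi\'c, \emph{Limit points of sequences in metric spaces}, Amer. Math. Monthly 77 (1970), 613--616.
\bibitem{B} F. E. Browder, \emph{Fixed point theory and nonlinear problems}, Bull. Amer. Math. Soc. 9 (1983), 1--39.
\bibitem{E} R. Engelking, \emph{General Topology}, Heldermann, 1989.
\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. 27 (1992), 217--238.
\bibitem{J} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, \emph{How to escape saddle points efficiently}, ICML 2017.
\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, \emph{Gradient descent only converges to minimizers}, COLT 2016; arXiv:1602.04915.
\bibitem{Le} J. Lewowicz, \emph{Lyapunov functions and topological stability}, J. Differential Equations 38 (1980), 192--209.
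\bibitem{MB1} A.-A. Mu\c{s}at and N. Boumal, \emph{Gradient descent avoids strict saddles with a simple line-search method too}, arXiv:2507.13804.
\bibitem{MB2} A.-A. Mu\c{s}at and N. Boumal, \emph{A non-autonomous center-stable set theorem for saddle avoidance in optimization}, arXiv:2603.02782.
\bibitem{O} A. M. Ostrowski, \emph{Solution of Equations and Systems of Equations}, 2nd ed., Academic Press, 1966.
\bibitem{PP} I. Panageas and G. Piliouras, \emph{Gradient descent only converges to minimizers: non-isolated critical points and invariant regions}, ITCS 2017; arXiv:1605.00405.
\bibitem{T0} T. T. Truong, \emph{Convergence to minima for the continuous version of Backtracking Gradient Descent}, arXiv:1911.04221.
\bibitem{T} T. T. Truong, \emph{Some convergent results for Backtracking Gradient Descent method on Banach spaces}, arXiv:2001.05768 (January 2020).
\bibitem{TN} T. T. Truong and T. H. Nguyen, \emph{Backtracking gradient descent method for general $C^1$ functions, with applications to Deep Learning}, arXiv:1808.05160.
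\bibitem{Z} P. Zgliczy\'nski, \emph{Covering relations, cone conditions and the stable manifold theorem}, J. Differential Equations 246 (2009), 1774--1819.
\end{thebibliography}

\end{document}
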